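# Auxiliary alphabet sizes and evaluation complexity for interleavable broadcast channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Nair described the capacity region of a $k$-receiver interleavable broadcast channel, and hence of every 3-receiver less noisy channel, using auxiliaries $U_2,\dots,U_k$ whose alphabet bounds are exponential in $k$. We find the best possible bounds in terms of $k$ and the input size $d$. They are $|U_l|\le(d+k-1)d^{k-l}$ without time sharing and $|U_l|\le d^{k-l+1}$ with it. Both are attained by physically degraded channels. If time sharing and a total loss of $\gamma$ nats are allowed, the worst-case size is $d^{\Theta(\kappa)}$ with $\kappa=\min\{k,(\ln d)/\gamma\}$, for large $d$, small $\gamma$ and $\kappa\le\sqrt d$. Finally, deciding the weighted sum capacity of a degraded channel to inverse polynomial accuracy is NP-complete for each fixed $k\ge2$, and PSPACE-complete when $k$ is part of the input.

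## I. Introduction

A sender with $d\ge2$ input letters transmits independent messages at rates $R_1,\dots,R_k$ to the receivers $Y_1,\dots,Y_k$ of a discrete memoryless broadcast channel, where $k\ge2$. The capacity region $\mathcal C$ is the closure of the set of rate tuples at which the error probability can be driven to zero. Alphabets are finite and rates are in nats.

**Definition 1.** Write $Y\succeq Z$ ($Y$ is *less noisy* than $Z$ [2]) if $I(U;Y)\ge I(U;Z)$ whenever $U\to X\to(Y,Z)$. The channel is *interleavable* [1] if there are virtual receivers $X\to V_1\to\dots\to V_{k-1}$ with $Y_1\succeq V_1\succeq Y_2\succeq\dots\succeq V_{k-1}\succeq Y_k$.

**Definition 2.** A *chain* is a Markov chain $U_k\to\dots\to U_2\to U_1=X$, with $U_{k+1}$ constant. Its rates are $r_l=I(U_l;Y_l|U_{l+1})$. It *achieves* $R$ if $0\le R_l\le r_l$ for all $l$. A convex combination of achieved tuples is said to be achieved *with time sharing*.

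Wang and Nair [1] proved that, for an interleavable channel, $\mathcal C$ is the set of tuples achieved by chains. The class includes degraded channels [3], [4] and all sequences $Y_1\succeq Y_2\succeq Y_3$. They also state the bounds $|U_l|\le(d+1)^{k-l+1}$, for $2\le l\le k-1$ and, when $k=3$, for $l=k$. These bounds make the formula a finite optimization, but one of exponential size. In this paper we determine how far this can be improved.

Upper bounds of this kind come from Carathéodory's theorem [4], [5], and ours do too. Matching lower bounds are scarce. The closest result we know is that of Benger, Asoodeh and Chen [6]. They show that the single auxiliary of the information bottleneck can need $d+1$ letters when $d\ge3$, although $d$ suffice for the Lagrangian. Hirche and Winter [7] give alphabet bounds for approximating that problem. Hardness results are known for one-shot broadcast coding [8] and for quantum capacities [9]. We know of no earlier lower bound showing that the alphabets of nested auxiliaries must multiply, and of no PSPACE-hardness result for this region.

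We use the familiar description of auxiliaries by posterior distributions [5], [10], which here form a martingale as in [11]. The main tool is Lemma 2. It shows that a degraded channel can impose arbitrary Lipschitz costs on the successive posteriors, up to a small error. We treat three receivers first, proving the lemmas for every $k$, and then turn to $k$ receivers.

## II. Three-receiver less noisy broadcast channel

**Theorem 1.** *Let $k=3$, $d\ge2$ and $(U,V)=(U_3,U_2)$.*

1. *If $Y_1\succeq Y_2\succeq Y_3$, every point of $\mathcal C$ is achieved by a chain with $|U|\le d+2$ and $|V|\le d(d+2)$. It is also achieved with time sharing by chains with $|U|\le d$ and $|V|\le d^2$.*
2. *Some physically degraded channel has a point of $\mathcal C$ such that every chain achieving it has $|U|\ge d+2$ and $|V|\ge d(d+2)$.*
3. *Some physically degraded channel has a point of $\mathcal C$ such that every way of achieving it with time sharing uses a chain with $|U|\ge d$ and $|V|\ge d^2$.*

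Let $\Delta$ be the simplex of input distributions, $e_x$ its vertices and $u$ its centre. Write $H(p)$ for entropy, $h$ for binary entropy, and $I_l(p)$ for $I(X;Y_l)$ when $X\sim p$.

Given a chain, let $P_j\in\Delta$ be the conditional law of $X$ given $U_{k+1-j}$. Then $P=(P_0,\dots,P_{k-1})$ is a martingale with $P_0$ deterministic, and $P_k=e_X$. The variable $P_j$ takes at most $|U_{k+1-j}|$ values, and
$$r_{k-j}=\mathbb E\,I_{k-j}(P_j)-\mathbb E\,I_{k-j}(P_{j+1}),\qquad 0\le j\le k-1.\tag{1}$$
Conversely, every finitely valued martingale in $\Delta$ with deterministic $P_0$ comes from a chain: put $U_{k+1-j}=(P_0,\dots,P_j)$ and draw $X$ from $P_{k-1}$.

### A. Sufficiency

Part 1 is the case $k=3$ of the following lemma.

**Lemma 1.** *On any channel, a tuple achieved by a chain is achieved by one with $|U_l|\le(d+k-1)d^{k-l}$ for $2\le l\le k$. It is also achieved with time sharing by chains with $|U_l|\le d^{k-l+1}$.*

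*Proof.* Form the tree whose nodes at depth $j\le k-1$ are the possible values of $(P_0,\dots,P_j)$. Label each node $v$ by its last entry $p_v$. Let $\Pi$ be the polytope of weights $w_v\ge0$ with $w_{\rm root}=1$ and
$$\sum_{c\text{ child of }v}w_cp_c=w_vp_v\quad\text{at every internal node }v.\tag{2}$$
Each $w\in\Pi$ defines a chain, with $U_{k+1-j}$ the node at depth $j$. By (1) its rates are linear in $w$. The original probabilities give one point of $\Pi$.

Fix $r_2,\dots,r_k$ at their original values, and take a vertex $w$ of the resulting polytope that maximizes $r_1$. Delete the nodes of weight zero, and let $c_v$ count the remaining children of $v$. There are $\sum_vc_v$ remaining non-root weights, and at a vertex the equality constraints determine them. The equations (2) at $v$ have rank at most $\min(c_v,d)$, because $p_v$ lies in the span of the remaining $p_c$. Hence
$$\sum_v(c_v-d)^+\le k-1 .$$
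So the number of nodes at depth $j$ is at most $d^j+(k-1)d^{j-1}$, which is the first claim.

At a vertex of $\Pi$ itself, the same count gives $c_v\le d$ for all $v$. Every point of $\Pi$ is a convex combination of vertices, which gives the second claim. ∎

### B. Necessity

Put $\alpha_l=1-\frac{l}{2k}$ and $\Lambda=\sum_l r_l/\alpha_l$.

**Lemma 2.** *Let $\varphi_0,\dots,\varphi_{k-1}$ be Lipschitz functions on $\Delta$, let $\Phi(P)=\sum_j\mathbb E\,\varphi_j(P_j)$, and let $\eta>0$. There are a physically degraded channel and numbers $\delta>0$ and $T$ such that every chain satisfies*

1. $\Lambda\le T-\delta\Phi(P)+2\delta\eta$;
2. $\Lambda\ge T-\delta\Phi(P)-\delta\eta$ *if* $P_0=u$;
3. $\big|r_{k-j}/\alpha_{k-j}-\mathbb E[H(P_j)-H(P_{j+1})]\big|\le\eta$ *for* $0\le j\le k-1$.

*Suppose the $\varphi_j$ are polynomials of bounded degree with integer coefficients of magnitude at most $N$. Then the channel and $\delta$ can be taken rational, with $1/\delta$ polynomial in $d,k,N,1/\eta$. They can be computed in time polynomial in these quantities, and so can $T$ to within $\delta/100$.*

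*Proof.* We first express the costs through binary channels. By Weierstrass' theorem, each $\varphi_j$ is uniformly approximated by polynomials. Since $\sum_xp_x=1$, we may take these homogeneous of a common degree $D\ge2$. For a monomial $p_{x_1}\cdots p_{x_D}$ and $0<t\le1/(6D)$, the fundamental theorem of calculus, applied $D$ times, gives
$$\sum_{A\subseteq\{1,\dots,D\}}(-1)^{D-|A|}\,h\Big(\tfrac13+t\sum_{i\in A}p_{x_i}\Big)=t^D p_{x_1}\cdots p_{x_D}\big(h^{(D)}(\tfrac13)+O_D(t)\big).$$
Here $h^{(D)}(\frac13)=-(D-2)!\,[(-1)^D3^{D-1}+(3/2)^{D-1}]$ is a nonzero rational. Taking $t$ small, we obtain finitely many vectors $w\in[\frac13,\frac12]^d$ and coefficients $c_{j,w}$ with
$$\Big|\varphi_j(p)-\sum_wc_{j,w}\,h(\langle w,p\rangle)\Big|\le\eta/k,\qquad 1\le j\le k-1,\ p\in\Delta.\tag{3}$$

View $w$ as the binary-output channel with $\Pr(1|x)=w_x$. Its mutual information is $G_w(p)=h(\langle w,p\rangle)-\sum_xp_xh(w_x)$. For $0\le j\le k-1$ define
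$$b_{j,w}=\sum_{i=1}^{k-1}|c_{i,w}|-\sum_{i=1}^{j}c_{i,w}\ \ge0,\qquad A_j=\sum_wb_{j,w}G_w,$$
and put
$$F(p)=A_0(p)+\varphi_0(p)+\sum_{j\ge1,\,w}c_{j,w}\sum_xp_xh(w_x).$$
Let $C\ge1$ bound every $\sum_wb_{j,w}$, and let $L\ge1$ be an $\ell_1$-Lipschitz constant for $F$. Set
$$\delta=\min\Big\{\frac1{2kC},\ \frac{\eta}{C},\ \frac{2\eta}{L^2}\Big\},\qquad T=\ln d+\delta F(u).$$

Receiver $l$ makes a random choice independent of $X$:

- with probability $\alpha_l$ it sees $X$;
- with probability $\alpha_l\delta b_{k-l,w}$ it sees the label $w$ and the output of channel $w$;
- otherwise it sees an erasure.

The first two cases have total probability at most $\alpha_l(1+\delta C)\le\alpha_{l-1}$, where $\alpha_0=1$. So $Y_l$ can be generated from $Y_{l-1}$, by erasing whenever $Y_{l-1}$ does not reveal $X$. The resulting cascade is physically degraded.

We have $I_{k-j}=\alpha_{k-j}(H+\delta A_j)$ and $0\le A_j\le C$. Together with (1), this proves Part 3. Summing (1) gives
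$$\Lambda=H(P_0)+\delta\Big[A_0(P_0)+\sum_{j=1}^{k-1}\mathbb E\,(A_j-A_{j-1})(P_j)\Big].$$
Now $A_j-A_{j-1}=-\sum_wc_{j,w}G_w$, and a linear function of $P_j$ has the same mean for all $j$. By (3),
$$\big|\Lambda-H(P_0)-\delta F(P_0)+\delta\Phi(P)\big|\le\delta\eta .$$
Part 2 follows at once. For Part 1, let $s=\|P_0-u\|_1$. Pinsker's inequality gives
$$H(P_0)+\delta F(P_0)\le T-s^2/2+\delta Ls\le T+\delta^2L^2/2\le T+\delta\eta .$$

In the polynomial case the Weierstrass step is not needed. There are at most $d^D$ monomials, and an inverse polynomial $t$ gives (3). The coefficients are then rational, and $C$ and $L$ can be taken to be polynomially bounded integers. Finally, $T$ is an explicit sum of polynomially many logarithms with rational coefficients. ∎

We next choose costs that force a prescribed martingale. A *separated tree* consists of finite sets $\mathcal S_1,\dots,\mathcal S_{k-1}$ in the interior of $\Delta$ with the following properties.

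- Some distribution $\mu$ with full support on $\mathcal S_1$ has mean $u$.
- For $j\le k-2$, each $s\in\mathcal S_j$ has $d$ children $s+t_s(e_x-u)$, with $t_s>0$. The set $\mathcal S_{j+1}$ is the disjoint union of these families.
- The children of $s$ are exactly the points of $\mathcal S_{j+1}$ nearest to $s$ in the Euclidean norm $\|\cdot\|$.

For $\sigma\in\mathcal S_1$, let $\bar H_j(\sigma)$ be the average entropy of its descendants in $\mathcal S_j$, so that $\bar H_1=H$. Call the tree *rigid* if the $d$ coordinate functions and $\bar H_1,\dots,\bar H_{k-1}$ span all real functions on $\mathcal S_1$.

**Lemma 3.** *Fix a separated tree.*

1. *If it is rigid, there are a physically degraded channel and $R^*\in\mathcal C$ such that every chain achieving $R^*$ has $|U_{k+1-j}|\ge|\mathcal S_j|$ for all $1\le j\le k-1$.*
2. *If $\mathcal S_1$ is linearly independent, there are a physically degraded channel and $R^*\in\mathcal C$ such that every way of achieving $R^*$ with time sharing uses such a chain.*

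*Proof.* Let $\rho_j(p)$ be the distance from $p$ to $\mathcal S_j$, and define
$$\Phi(P)=\|P_0-u\|+3\sum_{j=1}^{k-1}\mathbb E\,\rho_j(P_j)+\sum_{j=1}^{k-2}\mathbb E\big[\|P_{j+1}\|^2-\|P_j\|^2-\rho_{j+1}(P_j)^2\big].$$
This has the form required by Lemma 2.

For any martingale, finitely valued or not, we may replace $\|P_{j+1}\|^2-\|P_j\|^2$ by $\|P_{j+1}-P_j\|^2$ inside the expectation. Since $\|q-p\|\ge\rho_j(p)-\rho_j(q)$ and $\rho_j\le\sqrt2$, we have $\|q-p\|^2-\rho_j(p)^2\ge-2\sqrt2\,\rho_j(q)$. Therefore
$$\Phi(P)\ge\|P_0-u\|+(3-2\sqrt2)\sum_j\mathbb E\,\rho_j(P_j).$$
Suppose $\Phi(P)\le0$. Then $P_0=u$ and $P_j\in\mathcal S_j$ almost surely. Each $\|P_{j+1}-P_j\|^2-\rho_{j+1}(P_j)^2$ is now nonnegative, so it vanishes, and $P_{j+1}$ is a child of $P_j$. The children are affinely independent, so the martingale property makes this child uniformly distributed. We say that such a $P$ *follows the tree*.

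Let $P^*$ follow the tree with $P_1^*\sim\mu$. Then $\Phi(P^*)=0$. For each $\eta$, take the channel of Lemma 2 and let $R^*$ be the rate tuple of $P^*$ on it.

Suppose the conclusion fails for every $\eta$. In either part, we then have a chain whose $\Lambda$ is at least that of $P^*$, and in which some $P_j$ takes fewer than $|\mathcal S_j|$ values. In Part 1 this chain also achieves $R^*$. Parts 1 and 2 of Lemma 2 give $\Phi\le3\eta$ for this chain.

Let $\eta\to0$ along a subsequence on which $j$ is fixed and the laws on $\Delta^k$ converge weakly. The martingale property and the bound on the number of values are both preserved in the limit. The limit $P$ has $\Phi(P)\le0$, so it follows the tree. Let $\nu$ be the law of $P_1$. It has mean $u$.

In Part 2, linear independence gives $\nu=\mu$. In Part 1, Lemma 2(3) gives in the limit
$$\mathbb E[H(P_i)-H(P_{i+1})]\ge\mathbb E[H(P^*_i)-H(P^*_{i+1})],\qquad0\le i\le k-1,$$
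where $H(P_k)=H(P_k^*)=0$. Both sides sum to $\ln d$, so all these are equalities. Thus every $\bar H_i$ has the same mean under $\nu$ and $\mu$, and rigidity gives $\nu=\mu$.

In both cases $P_j$ takes all $|\mathcal S_j|$ values, a contradiction. ∎

It remains to build the trees. Let $\mathcal S=\{(u+e_x)/2\}_x$. This set is linearly independent and has average $u$. Given any level $\mathcal S_j$, all sufficiently small positive $t_s$ produce a valid next level. Taking $\mathcal S_1=\mathcal S$ proves Part 3 of Theorem 1.

For Part 2, let $\mathcal S_1$ consist of $\mathcal S$, the point $u$, and one more interior point. A suitable $\mu$ exists because $u$ lies in the relative interior of the convex hull of $\mathcal S$. By strict concavity, $H$ is not linear on $\mathcal S\cup\{u\}$. So the coordinates and $\bar H_1$ span a space of dimension $d+1$.

We now apply the following *growth step* with $j=1$. Give all descendants $s\in\mathcal S_j$ of $\sigma\in\mathcal S_1$ a common small value $t_s=t(\sigma)$. Then $\bar H_{j+1}(\sigma)$ is continuous in $t(\sigma)$, is strictly below $\bar H_j(\sigma)$, and tends to it as $t(\sigma)\to0$. As the $t(\sigma)$ vary independently, the vector $\bar H_{j+1}$ covers an open box in $\mathbb R^{\mathcal S_1}$. It can therefore be chosen outside any given proper subspace.

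One growth step raises the dimension to $d+2=|\mathcal S_1|$, so the tree is rigid. Since $|\mathcal S_2|=d(d+2)$, Lemma 3 completes the proof of Theorem 1. ∎

## III. The $k$-receiver interleavable broadcast channel

**Theorem 2.** *Let $d,k\ge2$. On an interleavable channel, every point of $\mathcal C$ is achieved by a chain with*
$$|U_l|\le(d+k-1)\,d^{k-l},\qquad2\le l\le k,$$
*and with time sharing by chains with $|U_l|\le d^{k-l+1}$. Each family of bounds is attained for all $l$ simultaneously on some physically degraded channel, in the sense of Parts 2 and 3 of Theorem 1.*

*Proof.* Sufficiency is Lemma 1. For necessity with time sharing, apply Lemma 3(2) with $\mathcal S_1=\mathcal S$.

Without time sharing, let $\mathcal S_1$ consist of $\mathcal S$, the point $u$, and $k-2$ more interior points. Apply the growth step $k-2$ times, raising the dimension of the span by one each time. The final dimension is $d+k-1=|\mathcal S_1|$, so the tree is rigid. Moreover $|\mathcal S_j|=(d+k-1)d^{j-1}$, and Lemma 3(1) applies. ∎

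**Remark 1.** The cardinality statements in [1] are valid if a convex hull is taken, and their base can then be lowered from $d+1$ to $d$ but no further. Read as statements about a plain union, they need a correction. For $k=3$, the bound $d+1$ on $|U|$ must be raised by exactly one, while the bound $(d+1)^2$ on $|V|$ can be lowered by exactly one. For $k\ge4$, the bound on $|U_{k-1}|$ fails because $d(d+k-1)>(d+1)^2$. The capacity formulas of [1] are unaffected.

The proof above gives no control of the output alphabets, or of the loss caused by smaller auxiliaries. An explicit channel controls both.

Let $N(d,k,\gamma)$ be the least $N$ with the following property. On every interleavable $k$-receiver channel with at most $d$ inputs, each point of $\mathcal C$ is within $\ell_1$-distance $\gamma$ of a tuple achieved with time sharing by chains with $|U_2|,\dots,|U_k|\le N$.

**Theorem 3.** *Let $d\ge441$, $k\ge2$ and $0<\gamma\le1/128$. Suppose $\kappa=\min\{k,(\ln d)/\gamma\}$ is at most $\sqrt d$. Then*
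$$d^{c\kappa}\le N(d,k,\gamma)\le d^{\kappa}$$
*for an absolute constant $c>0$. The lower bound holds on a physically degraded channel whose output alphabets have at most $2d$ letters.*

We use the following continuity bound of Alhejji and Smith [12]. Suppose two laws of a finite pair $(B,Z)$ are within total variation $\varepsilon\le\frac12$, and $B$ takes at most $m$ values. Then the two values of $H(B|Z)$ differ by at most
$$\varepsilon\ln m+h(\varepsilon).\tag{4}$$

*Proof of the lower bound.* We first construct a channel for arbitrary $k,m\ge2$. Let $n=k-1$ and $X=(J,B)$, with $J\in\{2,\dots,k\}$ and $B\in\{1,\dots,m\}$. Put
$$\theta_l(i)=\frac{\alpha_l}{4}\Big(1+\frac{\mathbf 1\{i=l\}}{2k}\Big),\qquad\beta_1=\alpha_1,\qquad\beta_l=\frac{\alpha_l}2\quad(l\ge2).$$
With $\xi$ uniform on $[0,1]$, receiver $l$ sees $(J,B)$ if $\xi\le\theta_l(J)$, sees only $J$ if $\theta_l(J)<\xi\le\beta_l$, and sees an erasure otherwise. Both thresholds are nonincreasing in $l$. Hence $Y_l$ can be simulated from $Y_{l-1}$, and we take the corresponding cascade. Each output has $nm+n+1\le2nm$ letters.

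The rates of a chain are
$$r_l=\beta_lI(U_l;J|U_{l+1})+\sum_i\Pr(J=i)\,\theta_l(i)\,I(U_l;B|U_{l+1},J=i).$$
Telescoping gives
$$4\Lambda=2H(J)+2H(J|U_2)+H(B|J)+\frac{\Gamma}{2k},\tag{5}$$
where
$$\Gamma=\sum_{l=2}^k\Pr(J=l)\,I(U_l;B|U_{l+1},J=l)=H(B|J,U_{J+1})-H(B|J,U_J).$$

The four quantities $H(J),H(J|U_2),H(B|J),\Gamma$ are at most $\ln n,\ln n,\ln m,\ln m$ respectively. One chain attains all four bounds. Take $J,B_2,\dots,B_k$ independent and uniform, and set $U_l=(B_l,\dots,B_k)$ and $B=B_J$. Here $U_2$ is a Shannon strategy [13] mapping $J$ to $B$. Let $R^*$ be the rate tuple of this chain.

Suppose time sharing comes within $\gamma$ of $R^*$. Since $4/\alpha_l\le8$, one of the chains used comes within $8\gamma$ of the maximum of (5). For that chain,
$$\ln n-H(J|U_2)\le4\gamma,\qquad\Gamma\ge\ln m-16k\gamma .$$

Modify this chain by making $J$ uniform and independent of $(U_2,\dots,U_k)$, keeping $p(b|u_2,i)$. Where that conditional law is undefined, choose it arbitrarily. By Pinsker's inequality the joint law moves by at most $\varepsilon=\sqrt{2\gamma}\le\frac18$ in total variation. By (4), the new value $\Gamma'$ is at least $\Gamma-2\varepsilon\ln m-2h(\varepsilon)$.

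Given $U_2$, draw $B'_l\sim p(b|U_2,l)$ independently for $2\le l\le k$, and write $B'=(B'_2,\dots,B'_k)$. Then
$$n\Gamma'=\sum_{l=2}^kI(U_l;B'_l|U_{l+1},\dots,U_k)\le I(U_2,\dots,U_k;B')=I(U_2;B')\le\ln|U_2| .$$
Consequently
$$\ln|U_2|\ge(k-1)\big[(1-2\varepsilon)\ln m-16k\gamma-2h(\varepsilon)\big].\tag{6}$$

Now take $m=\lfloor\sqrt d\rfloor\ge21$, and use this construction with
$$k'=\min\{k,\lfloor(\ln m)/(64\gamma)\rfloor\}$$
receivers. We have $2\le k'\le\kappa\le\sqrt d$, so the input has at most $d$ letters. Append $k-k'$ receivers with constant output. Their auxiliaries do not help, since deleting them can only increase $r_{k'}$.

As $2h(\frac18)<0.76<\frac14\ln m$, (6) gives $\ln N\ge\frac14(k'-1)\ln m$. Finally $\ln m\ge\frac13\ln d$ and $k'\ge\kappa/384$, so $c=10^{-4}$ works.

*Proof of the upper bound.* Both regions being compared are compact, convex and closed under decreasing coordinates. By duality, it suffices to come within $\gamma$ of $\max_{\mathcal C}\sum_l\lambda_lR_l$ for each $\lambda\in[0,1]^k$.

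Round each $\lambda_l$ down to a multiple of $1/g$, where $g=\lceil(\ln d)/\gamma\rceil$. Since $\sum_lr_l\le H(X)\le\ln d$, this loses at most $\gamma$. Let $l_1<\dots<l_q$ be the indices at which the rounded weight is positive and exceeds all earlier ones. Then $q\le\min(k,g)$, and the case $q=0$ is trivial. Put $l_{q+1}=k+1$. With the rounded weights, the less noisy ordering gives
$$\sum_{l_i\le l<l_{i+1}}\lambda_lr_l\le\lambda_{l_i}I(U_{l_i};Y_{l_i}|U_{l_{i+1}}).$$
Replacing $U_{l_1}$ by $X$ only increases the right side. So a chain for the $q$ receivers $Y_{l_i}$ is optimal, and by Lemma 1 it needs alphabets of size at most $d^{q-1}$. Repeating its variables gives a chain for all $k$ receivers with alphabets at most $\max(d,d^{q-1})\le d^\kappa$. ∎

**Remark 2.** The derivation of (6) also covers $\gamma=0$. It gives $|U_2|\ge m^{k-1}$ on a channel with $(k-1)m$ inputs and at most twice as many outputs per receiver.

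## IV. Evaluating the capacity region

Large auxiliaries leave open the possibility that a different formula for $\mathcal C$ is easier to evaluate. We now give a lower bound that does not depend on the formula.

An instance of WEIGHTED RATE consists of a physically degraded channel, given as a cascade of rational stochastic matrices, rational weights $\lambda_l\in[0,2]$, a rational $\tau$, and a positive integer $M$ in unary. The task is to distinguish
$$\max_{R\in\mathcal C}\sum_l\lambda_lR_l\ge\tau+\frac1M\qquad\text{from}\qquad\max_{R\in\mathcal C}\sum_l\lambda_lR_l\le\tau .$$

**Theorem 4.** *The promise problem WEIGHTED RATE is PSPACE-complete. For each fixed $k\ge2$ it is NP-complete.*

### A. Membership

By Lemma 1, the maximum is attained on a $d$-ary tree of depth $k-1$. Describe the chain by the vectors $q_v=(\Pr(v,X=x))_x$, each of which is the sum of its children's vectors. By (1), the objective is $\sum_vf_{{\rm depth}(v)}(q_v)$, where
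$$f_j(q)=\|q\|_1\,(\lambda_{k-j}I_{k-j}-\lambda_{k-j+1}I_{k-j+1})(q/\|q\|_1),$$
with $\lambda_{k+1}=0$ and $f_j(0)=0$.

Round the joint law of the leaf and $X$ to multiples of $2^{-b}$. This moves it by at most $d^k2^{-b}$ in total variation. Since $r_l=H(Y_l|U_{l+1})-H(Y_l|U_l)$, (4) shows that a polynomial $b$ makes the loss at most $1/(4M)$. Each $f_j(q)$ can be computed to within $1/(4Mkd^k)$ in polynomial time.

For fixed $k$, the rounded tree is a certificate of polynomial size. For general $k$, use the recursion
$$V_{k-1}=f_{k-1},\qquad V_j(q)=f_j(q)+\max_{q_1+\dots+q_d=q}\ \sum_iV_{j+1}(q_i)$$
over nonnegative grid vectors, and maximize $V_0$ over grid distributions. A depth-first evaluation uses polynomial space.

### B. Hardness

We reduce from a game against nature [14]. Let $\psi$ be a 3-CNF formula in variables $y_1,a_1,\dots,y_n,a_n\in\{\pm1\}$, with $+1$ meaning true. In round $i$ a player chooses $y_i$ knowing the past, and then $a_i$ is drawn uniformly. It is PSPACE-hard to distinguish the following cases.

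- **Yes:** some strategy always satisfies $\psi$.
- **No:** every strategy, even a randomized one, violates $\psi$ with probability at least $\frac12$.

Indeed, by Shamir's theorem [15], every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error at most $\frac12$. Let the player also supply the gate values of the verifier's final computation, express their correctness and acceptance by clauses, and insert dummy variables to make the moves alternate.

A martingale cannot move a coordinate deterministically, so we encode each choice of the player as the product of two fair signs. Take $k=n+1$ and the input alphabet $\{1,\dots,n\}\times\{1,2\}\times\{+,-\}$. Define the linear forms
$$z_{i,s}(p)=2n\big(p(i,s,+)-p(i,s,-)\big).$$
Every $z\in[-1,1]^{2n}$ is represented by $p(i,s,\pm)=(1\pm z_{i,s})/(4n)$, and $z=0$ is represented by $u$.

Represent the literal $a_i$ by $z_{i,1}$, the literal $y_i$ by $z_{i,1}z_{i,2}$, and negation by a change of sign. Put
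$$\chi(z)=\sum_{\text{clauses}}\ \prod_{\ell\in\text{clause}}(1-\ell(z))^2,\qquad\pi_j(z)=\sum_{i\le j,\,s}(z_{i,s}^2-1)^2+\sum_{i>j,\,s}z_{i,s}^2 .$$
With $\theta=1/(32n)$, let $\varphi_j=\theta^{-4}\pi_j$ for $0\le j<n$, and $\varphi_n=\theta^{-4}\pi_n+\chi$. These are nonnegative polynomials in $p$ of degree at most 12, with polynomially bounded integer coefficients.

*Yes case.* Play the winning strategy. At time $j$, set $(z_{i,1},z_{i,2})=(a_i,a_iy_i)$ for $i\le j$, and set the other coordinates to zero. This gives a martingale with $P_0=u$ and $\Phi=0$.

*No case.* We claim that every chain has $\Phi\ge\frac14$. Suppose $\Phi<\frac14$, so that $\mathbb E\,\pi_j\le\theta^4$ at each time $j$. Let $\mathcal F_j$ be generated by $P_0,\dots,P_j$.

Fix $(i,s)$, and write $Z_j=z_{i,s}(P_j)$ and $\hat z_{i,s}=\operatorname{sign}Z_i$, with $\operatorname{sign}0=1$. By Cauchy–Schwarz, $\mathbb E|Z_{i-1}|\le\theta^2$, and $\mathbb E|Z_j^2-1|\le\theta^2$ for $j\ge i$. Since $|Z_i-\hat z_{i,s}|\le|Z_i^2-1|$, the martingale property gives
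$$\mathbb E\,\big|\mathbb E[\hat z_{i,s}|\mathcal F_{i-1}]\big|\le2\theta^2 .\tag{7}$$
Also $\mathbb E(Z_n-Z_i)^2=\mathbb EZ_n^2-\mathbb EZ_i^2\le2\theta^2$, so $\mathbb E|Z_n-\hat z_{i,s}|\le3\theta$. By Markov's inequality and a union bound, with probability at least $1-6n\theta$ every $z_{i,s}(P_n)$ has the sign $\hat z_{i,s}$.

Put $\hat a_i=\hat z_{i,1}$ and $\hat y_i=\hat z_{i,1}\hat z_{i,2}$. The identity $\hat a_i\mathbf 1\{\hat y_i=\pm1\}=(\hat z_{i,1}\pm\hat z_{i,2})/2$ and (7) give
$$\mathbb E\,\big|\mathbb E[\hat a_i|\mathcal F_{i-1},\hat y_i]\big|\le4\theta^2 .$$
By Jensen's inequality, the same bound holds when we condition only on $\hat y_1,\hat a_1,\dots,\hat y_i$.

Consider the player who draws each $y_i$ from the conditional law of $\hat y_i$ given the preceding variables. Coupling round by round, the transcript of this game differs from $(\hat y,\hat a)$ with probability at most $2n\theta^2$. So $(\hat y,\hat a)$ violates $\psi$ with probability at least $\frac12-2n\theta^2$.

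If it does, and all the signs agree at time $n$, then some clause has $\ell\le0$ for all its literals. In that event $\chi\ge1$. Hence
$$\Phi\ge\mathbb E\,\chi\ge\tfrac12-2n\theta^2-6n\theta\ge\tfrac14,$$
a contradiction. This proves the claim.

Now apply Lemma 2 with $\eta=1/24$, and take $\lambda_l=1/\alpha_l\in[1,2]$. The weighted sum capacity is at least $T-\delta/24$ in the yes case and at most $T-\delta/6$ in the no case. Compute a rational $\tau\in[T-\delta/6,\,T-\delta/8]$ and set $M=\lceil12/\delta\rceil$. This is a polynomial-time reduction.

For fixed $k\ge2$, reduce from satisfiability of a formula $\psi(y_1,\dots,y_n)$. Use the same input alphabet, with $\varphi_{k-1}=\chi$ and all other costs zero. If $y$ satisfies $\psi$, stay at $u$ until time $k-2$, and then move to $(z_{i,1},z_{i,2})_i=\pm(1,y_i)_i$ with one fair sign. This gives $\Phi=0$. If $\psi$ is unsatisfiable, rounding to signs shows that $\chi\ge1$ everywhere. Lemma 2 finishes the reduction as before. ∎

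## V. Conclusion

We determined the smallest bounds, in terms of $d$ and $k$, on the auxiliary alphabets for interleavable broadcast channels, with and without time sharing. The exponential growth in [1] is unavoidable even for degraded channels. With sufficiently many receivers, a small constant gap to capacity still requires $d^{\Omega(\log d)}$ letters in the worst case. Moreover, unless NP = PSPACE, no other description of the region can supply efficiently checkable, polynomial-size certificates of its weighted sum rates, to inverse polynomial accuracy, for arbitrarily many receivers.
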